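# Multiplier rules and the maximum principle for sublinear derivatives: a characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all the sublinear derivatives of Lipschitz functions (equivalently, the convex-valued subdifferentials) for which first-order necessary conditions are valid. John's rule for inequality constraints holds if and only if the full Lagrange rule with nonsmooth equality constraints holds, and if and only if the derivative dominates the limit of difference quotients along one ultrafilter. For a measurable derivative, Pontryagin's principle holds if and only if Fatou's inequality holds along one ultrafilter. The second condition is strictly stronger than the first. We also prove Pontryagin's principle, with endpoint and state constraints, in a form where the adjoint inclusion uses the modified Dini derivative of the Hamiltonian. This derivative is smaller than those of Clarke and of Michel and Penot.

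**2020 Mathematics Subject Classification:** 49J52, 49K15, 90C46.

## 1. Introduction

Multiplier rules for Lipschitz data have been proved for one generalized derivative after another, since a smaller derivative gives a sharper rule. For problems whose equality constraints are smooth, Bachir and Lyu [1] used the modified upper Dini derivative

$$D_M^+g(x)(y)=\sup_w\{D^+g(x)(y+w)-D^+g(x)(w)\},\qquad D^+g(x)(y)=\limsup_{s\to0^+}\frac{g(x+sy)-g(x)}s .$$

We find all the derivatives for which such rules hold, in mathematical programming and in optimal control.

Let $\mathrm{Lip}_0(\mathbb R^n)$ be the space of Lipschitz functions $g:\mathbb R^n\to\mathbb R$ with $g(0)=0$. A *sublinear derivative* is a rule $\delta$ which assigns to each $n$ and each $g\in\mathrm{Lip}_0(\mathbb R^n)$ a sublinear function $\delta g:\mathbb R^n\to\mathbb R$. It must depend only on the germ of $g$ at $0$ and satisfy:

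- (D1) $\delta(cg)=c\,\delta g$ for $c\ge0$, and $\delta g\le \mathrm{Lip}(g)|\cdot|$.
- (D2) $\delta(g\circ\pi+\ell)\le(\delta g)\circ\pi+\ell$ whenever $\pi$ is a coordinate projection and $\ell$ is linear.

No sum rule and no semicontinuity is assumed. If $g$ is Lipschitz near $x$, we write $\delta_xg$ for the derivative of the germ $g(x+\cdot)-g(x)$. An *ultrafilter of scales* is an ultrafilter on $(0,1)$ which converges to $0$.

Our first problem is

$$(\mathcal P)\quad\begin{cases}\min F_0(x)\\ x\in C\\ (F_1(x),\dots,F_m(x))\in K.\end{cases}$$

Here $C$ is convex, $K\subset\mathbb R^m$ is closed and convex, and $F=(F_0,\dots,F_m)$ is Lipschitz near the local solution $\hat x$. Let $\Lambda$ be the set of unit vectors $\lambda\in\mathbb R^{m+1}$ such that $\lambda_0\ge0$ and $(\lambda_1,\dots,\lambda_m)$ is normal to $K$ at $(F_1(\hat x),\dots,F_m(\hat x))$. For inequality and equality constraints, $\lambda\in\Lambda$ expresses the usual nontriviality, sign and slackness conditions.

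**Theorem 1.** *For a sublinear derivative $\delta$, the following are equivalent.*

*(a) For every problem $(\mathcal P)$ with $C=\mathbb R^n$ and $K=(-\infty,0]^m$, and every local solution $\hat x$, there is $\lambda\in\Lambda$ such that $\sum_i\lambda_i\,\delta_{\hat x}F_i\ge0$ on $\mathbb R^n$.*

*(b) For every problem $(\mathcal P)$ in a space $\mathbb R^n$, and every local solution $\hat x$, there is $\lambda\in\Lambda$ such that $\sum_i\delta_{\hat x}(\lambda_iF_i)\ge0$ on $C-\hat x$.*

*(c) There is an ultrafilter of scales $\mathcal U$ such that, for all $n$, $g\in\mathrm{Lip}_0(\mathbb R^n)$ and $y\in\mathbb R^n$,*
$$\lim_{s\to\mathcal U}\frac{g(sy)}s\le\delta g(y).$$

Thus a derivative which handles inequalities automatically handles nonsmooth equalities.

The rule (b) is known for particular derivatives. Clarke [5] treated his generalized gradient. Halkin [12] treated functions differentiable at one point, by means of Brouwer's theorem (see also Blot [3]). The closest result is that of Ioffe [13], for the Michel–Penot derivative (see also Ye [18]). Khachatryan [14] and Dolgopolik [8] obtained rules with nonsmooth equalities in terms of asymptotic subdifferentials and of quasidifferentials, respectively. We know of no earlier necessary and sufficient condition.

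Our second problem is the optimal control problem

$$(\mathcal C)\quad\begin{cases}\min F_0(x)\\ \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\subset\mathbb R^d\quad\text{a.e. on }[0,1]\\ (F_1(x),\dots,F_m(x))\in K.\end{cases}$$

Now $F$ is defined on $X=C([0,1],\mathbb R^n)$. This covers endpoint constraints and state constraints $\max_t\psi(t,x(t))\le0$. A *local solution* is a feasible pair $(\hat x,\hat u)$ which is optimal among the feasible pairs with $x$ close to $\hat x$ in $W^{1,1}$. We put $\hat f(t,x)=f(t,x,\hat u(t))$ and always make the following standard assumptions.

- $F$ is Lipschitz near $\hat x$ in $X$.
- The graph of $U$ and the maps $f(\cdot,x,\cdot)$ are Lebesgue–Borel measurable.
- For some $\rho>0$ and all $v\in U(t)$, the map $f(t,\cdot,v)$ is $k(t,v)$-Lipschitz on the closed ball $B(\hat x(t),\rho)$. The function $k$ is Lebesgue–Borel measurable and $k(t):=k(t,\hat u(t))$ is integrable.

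We choose the sign of the adjoint arc $p$ so that Pontryagin's condition reads

$$p(t)\cdot f(t,\hat x(t),v)\ge p(t)\cdot\hat f(t,\hat x(t))\quad\text{for a.e. }t\text{ and all }v\in U(t).\tag{1}$$

A family $(g_t)_{t\in[0,1]}$ in $\mathrm{Lip}_0(\mathbb R^n)$ is *integrable* if each $t\mapsto g_t(x)$ is measurable and $t\mapsto\mathrm{Lip}(g_t)$ is integrable. We call $\delta$ *measurable* if $t\mapsto\delta g_t(y)$ is measurable for all such families and all $y$. We call it *subadditive* if $\delta(g+g')\le\delta g+\delta g'$.

**Theorem 2.** *For a measurable sublinear derivative $\delta$, the following are equivalent.*

*(a) For every problem $(\mathcal C)$ with $F(x)=G(x(0),x(1))$, and every local solution, there are $\lambda\in\Lambda$ and an absolutely continuous $p$ which satisfy (1) and:*

- *(i) $-\dot p(t)\cdot y\le\sum_i\delta_{\hat x(t)}[p_i(t)\hat f_i(t,\cdot)](y)$ for a.e. $t$ and all $y\in\mathbb R^n$;*
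- *(ii) $(-p(0),p(1))\cdot y\le\sum_i\delta_{(\hat x(0),\hat x(1))}[\lambda_iG_i](y)$ for all $y\in\mathbb R^{2n}$.*

*(b) There is an ultrafilter of scales $\mathcal U$ such that, for all integrable families and all $y$,*
$$\lim_{s\to\mathcal U}\int_0^1\frac{g_t(sy)}s\,dt\le\int_0^1\delta g_t(y)\,dt .$$

*If $\delta$ is subadditive, the sums in (i) and (ii) can be put inside the brackets. Moreover, there is a measurable subadditive $\delta$ which satisfies the conditions of Theorem 1 but not these. It agrees with the directional derivative on convex and on Gateaux-differentiable functions.*

The modified Dini derivative is not subadditive. Nevertheless it can be applied to the whole Hamiltonian and to the whole Lagrangian.

**Theorem 3.** *Let $(\hat x,\hat u)$ be a local solution of $(\mathcal C)$. There are $\lambda\in\Lambda$, an $\mathbb R^n$-valued Borel measure $\mu$ on $[0,1]$ and $a\in L^1$, with $\mu([0,1])+\int_0^1a=0$, such that $p(t)=\mu((t,1])+\int_t^1a$ satisfies (1) and:*

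- *(i) $a(t)\cdot y\le D_M^+[p(t)\cdot\hat f(t,\cdot)](\hat x(t))(y)$ for a.e. $t$ and all $y\in\mathbb R^n$;*
- *(ii) $\int y\cdot d\mu\le D_M^+[\lambda\cdot F](\hat x)(y)$ for all $y\in X$.*

Clarke's maximum principle [5, 17] has the generalized gradient in (i). Sussmann [16], under much weaker regularity assumptions, uses convex sets of linear maps which approximate the field along $\hat x$ only. The example ending Section 5 shows that (i) can exclude a process which both kinds of approximation accept. On the other hand, the results in [5, 17] allow nonconvex endpoint sets, and [17] uses nonconvex subdifferentials in the transversality condition. We treat neither.

Our proofs replace penalization by a fixed point in the primal and dual variables together. A device of this kind was used for mean value inequalities by Clarke and Ledyaev [6]. The chattering variations are classical (see [16]). The counterexample in Theorem 2 adapts Solecki's filter without the Fatou property [15].

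Section 2 collects notation, examples and classical tools. Sections 3, 4 and 5 prove Theorems 1, 2 and 3 respectively, each after the necessary lemmas.

## 2. Sublinear derivatives: definitions, notation and recall

We write $\mathbb S$ for the unit sphere of $\mathbb R^{m+1}$ and $e_0=(1,0,\dots,0)$. If $q$ is a continuous sublinear function on a normed space, $\partial q$ is the set of linear forms below $q$. By the Hahn–Banach theorem, $q(y)=\max_{a\in\partial q}a(y)$.

The Michel–Penot derivative is
$$g^\diamond(x)(y)=\sup_w\limsup_{s\to0^+}\frac{g(x+s(w+y))-g(x+sw)}s,$$
and $g^\circ$ denotes Clarke's derivative. For Lipschitz $g$ we have $D^+g\le D_M^+g\le g^\diamond\le g^\circ$, and the last three are sublinear [1, Section 2].

**Proposition 1.** *Let $\mathcal U$ be an ultrafilter of scales. Let $F$ map a normed space into $\mathbb R^{m+1}$ and be Lipschitz near $x$. Then*
$$D_{\mathcal U}F(x)(y):=\lim_{s\to\mathcal U}\frac{F(x+sy)-F(x)}s$$
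*exists, uniformly for $y$ in compact sets. Moreover $\lambda\cdot D_{\mathcal U}F=D_{\mathcal U}(\lambda\cdot F)\le D^+(\lambda\cdot F)$ for every $\lambda$.*

*Proof.* On each ball, the quotients are uniformly bounded and uniformly Lipschitz for small $s$. So they converge pointwise along $\mathcal U$, hence uniformly on compact sets. The last assertion is immediate. ∎

**Examples.**

1/. The derivatives $D_M^+$, $g^\diamond$ and $g^\circ$ satisfy (D1) and (D2). They are measurable, since all suprema and limits can be taken over rational parameters. They dominate $D^+$, so by Fatou's lemma they satisfy Theorem 2(b) for every $\mathcal U$.

2/. Let $g_1(x)=-|x|\sin^2\ln|x|$ and $g_2(x)=-|x|\cos^2\ln|x|$. Then $D_M^+g_1(0)=D_M^+g_2(0)=0$, while $D_M^+(g_1+g_2)(0)=|\cdot|$. So $D_M^+$ is not subadditive.

3/. Let $s_j\to0^+$, and let $\mathcal F$ be a proper filter on $\mathbb N$ containing the cofinite sets. Put
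$$\delta g(y)=\sup_{w\in\mathbb R^n,\ c>0}\ \limsup_{j\to\mathcal F}\frac{g(s_j(w+cy))-g(s_jw)}{c\,s_j}.\tag{2}$$
This expression is subadditive in $y$ by telescoping, and positively homogeneous in $y$ by changing $c$. It is subadditive in $g$ and satisfies (D1) and (D2). If $\mathcal U$ contains the image of $\mathcal F$ under $j\mapsto s_j$, then $D_{\mathcal U}g(0)\le\delta g\le g^\diamond(0)$. Hence $\delta$ satisfies Theorem 1(c), and it equals the directional derivative when $g$ is convex or Gateaux-differentiable at $0$.

We shall use three classical theorems.

- *Ky Fan's inequality* [10]. Let $\Delta$ be a nonempty compact convex set in a normed space. Let $\psi:\Delta\times\Delta\to\mathbb R$ be upper semicontinuous in the first variable and convex in the second. If $\psi(y,y)\ge-\varepsilon$ for all $y$, then $\psi(y,\cdot)\ge-\varepsilon$ on $\Delta$ for some $y$.
- *The Kakutani–Fan–Glicksberg theorem* [9]. Consider a nonempty compact convex set in a Hausdorff locally convex space. Every multifunction from this set into itself, with closed graph and nonempty convex values, has a fixed point.
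- *Measurable selection* [4, Chapter III]. A Lebesgue–Borel measurable subset of $[0,1]\times\mathbb R^d$ has a Lebesgue measurable projection on $[0,1]$, and a measurable selection over that projection.

## 3. Optimization with inequality and equality constraints

Let $\hat x$ be a local solution of $(\mathcal P)$ or of $(\mathcal C)$. Call $x$ *admissible* if it satisfies all the constraints except possibly the one involving $K$.

**Lemma 1.** *For $s>0$, there is a continuous map $\lambda_s$ from the admissible points of a fixed neighborhood of $\hat x$ into $\mathbb S$ such that*
$$\lambda_s(x)\cdot\frac{F(x)-F(\hat x)}s\ge-s,\qquad \mathrm{dist}(\lambda_s(x),\Lambda)\to0\ \text{ as }(s,x)\to(0,\hat x).$$

*Proof.* The set $Z=\{z\in\mathbb R^{m+1}:z_0\le0,\ (F_i(\hat x)+z_i)_{i\ge1}\in K\}$ is closed, convex and contains $0$. We have $\Lambda=\{\lambda\in\mathbb S:\lambda\cdot z'\le0\text{ for all }z'\in Z\}$.

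Let $P$ be the nearest point projection onto $Z$, and put $\nu(z)=(z-Pz)/|z-Pz|$ for $z\notin Z$. This map is continuous, and $\nu(z)\cdot z'\le\nu(z)\cdot z$ for all $z'\in Z$. Hence $\nu(z)\cdot z\ge0$, and every cluster point of $\nu(z)$ as $z\to0$ lies in $\Lambda$.

By optimality, $z=F(x)-F(\hat x)+s^2e_0$ is not in $Z$ when $x$ is admissible and near $\hat x$. Take $\lambda_s(x)=\nu(z)$. ∎

This proof uses only the continuity of $F$. We keep a little of this generality in the next lemma, for use in Corollary 2.

**Lemma 2.** *Let $\hat x$ be a local solution of $(\mathcal P)$ in a normed space $E$. Suppose only that $F$ is continuous near $\hat x$ and that $F(x)=\tilde F(x)+o(\|x-\hat x\|)$, with $\tilde F$ Lipschitz near $\hat x$. Let $Q:\mathbb S\times E\to\mathbb R$ be upper semicontinuous in $\lambda$ and convex in $y$, and suppose that for some $\mathcal U$*
$$\lambda\cdot D_{\mathcal U}\tilde F(\hat x)(y)\le Q(\lambda,y)\quad\text{for all }\lambda,y.$$
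*Then there is $\lambda\in\Lambda$ such that $Q(\lambda,\cdot)\ge0$ on $C-\hat x$.*

*Proof.* Let $\Delta$ be the convex hull of a nonempty finite subset of $C-\hat x$, and let $\varepsilon>0$. By Lemma 1 and Proposition 1, we can choose $s$ so that $\lambda(y):=\lambda_s(\hat x+sy)$ is defined on $\Delta$ and satisfies
$$\mathrm{dist}(\lambda(y),\Lambda)\le\varepsilon,\qquad Q(\lambda(y),y)\ge-\varepsilon\qquad(y\in\Delta).$$
Apply Ky Fan's inequality to $\psi(y,y')=Q(\lambda(y),y')$. We obtain $\lambda^\varepsilon\in\mathbb S$, within $\varepsilon$ of $\Lambda$, with $Q(\lambda^\varepsilon,\cdot)\ge-\varepsilon$ on $\Delta$. A cluster point as $\varepsilon\to0$ belongs to $\Lambda$ and satisfies $Q(\lambda,\cdot)\ge0$ on $\Delta$.

So the compact sets $\{\lambda\in\Lambda:Q(\lambda,y)\ge0\}$, for $y\in C-\hat x$, have the finite intersection property. Their intersection is therefore nonempty. ∎

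The next lemma gives the necessity part of both Theorems 1 and 2.

**Lemma 3.** *Let $\mathcal T$ be a set of triples $(g,y,b)$ with $g\in\mathrm{Lip}_0(\mathbb R^n)$, $y\in\mathbb R^n$ and $b\in\mathbb R$, where $n$ may vary. Suppose that no ultrafilter of scales satisfies $D_{\mathcal U}g(0)(y)\le b$ for all these triples.*

*Then there are triples $(g_i,y_i,b_i)\in\mathcal T$, $1\le i\le r$, and linear forms $\ell_0,\dots,\ell_m$ $(m\ge r)$ of the variable $x=(\tau,x_1,\dots,x_r)\in\mathbb R\times\prod_i\mathbb R^{n_i}$, such that:*

*(i) $0$ is a local minimizer of $\ell_0$ under the constraints $g_i(x_i)+\ell_i(x)\le0$ for $1\le i\le r$, and $\ell_i(x)\le0$ for $r<i\le m$.*

*(ii) With $w=(1,y_1,\dots,y_r)$, and $b_i=0$ for $i=0$ and $i>r$, we have $b_i+\ell_i(w)<0$ for all $i$.*

*Proof.* Consider the intervals $(0,s_0)$ together with the sets $\{s\in(0,1):g(sy)<cs\}$, where $(g,y,b)\in\mathcal T$ and $c>b$. By assumption no ultrafilter contains them all, so finitely many of them have empty intersection. Hence there are triples $(g_i,y_i,b_i)$ and numbers $\varepsilon,s_0>0$ such that
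$$\text{for each }s\in(0,s_0)\text{ there is }i\text{ with }g_i(sy_i)\ge(b_i+2\varepsilon)s.\tag{3}$$
Choose $\eta>0$ with $\mathrm{Lip}(g_i)\sqrt{n_i}\,\eta<\varepsilon$ for all $i$. Take $\ell_0(x)=-\tau$ and the constraints
$$g_i(x_i)-(b_i+\varepsilon)\tau\le0,\qquad\pm(x_i-\tau y_i)_j-\eta\tau\le0\qquad(i\le r,\ j\le n_i).$$
Then (ii) holds. A feasible point with $0<\tau<s_0$ would satisfy $g_i(\tau y_i)<g_i(x_i)+\varepsilon\tau\le(b_i+2\varepsilon)\tau$ for every $i$, contrary to (3). This proves (i). ∎

*Proof of Theorem 1.* (c)⇒(b). By (D1),
$$Q(\lambda,y):=\sum_i\delta_{\hat x}(\lambda_iF_i)(y)=\sum_i\big[\lambda_i^+\delta_{\hat x}F_i(y)+\lambda_i^-\delta_{\hat x}(-F_i)(y)\big].$$
This function is continuous in $\lambda$ and sublinear in $y$. By (c) it dominates $\lambda\cdot D_{\mathcal U}F(\hat x)(y)$, so Lemma 2 applies.

(b)⇒(a) follows from (D1).

(a)⇒(c). Suppose that (c) fails, and apply Lemma 3 to all the triples $(g,y,\delta g(y))$. Let $F_0,\dots,F_m$ be the objective and the constraints of the resulting problem. By (D2) and $\delta0=0$, we have $\delta F_i(w)\le b_i+\ell_i(w)<0$ for every $i$. This contradicts (a). ∎

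**Corollary 1.** *(i) If $\delta g$ depends only on $D^+g(0)$, then $\delta$ satisfies the multiplier rules if and only if $\delta g\ge D^+g(0)$ for all $g$.*

*(ii) Among the sublinear derivatives which satisfy the multiplier rules, there is no smallest one.*

*Proof.* (i) The function $\phi=D^+g(0)$ is Lipschitz and positively homogeneous, so $D^+\phi(0)=D_{\mathcal U}\phi(0)=\phi$. Hence (c) gives $\delta g=\delta\phi\ge\phi$. The converse follows from Proposition 1.

(ii) Let $g(x)=x\sin\ln\ln(1/|x|)$ near $0$. There are two sequences $s_j^\pm\to0$ with $g(s_j^\pm y)/s_j^\pm\to\pm y$ for all $y$. The two derivatives given by (2) satisfy $\delta^\pm g(y)=\pm y$, and no sublinear function lies below both. ∎

## 4. Optimization with a differential constraint

Fix a local solution of $(\mathcal C)$ and an ultrafilter of scales $\mathcal U$. Let $\Pi$ be the nearest point projection onto $B(0,\rho)$. Replace $f$ by $f(t,\hat x(t)+\Pi x,v)-\hat f(t,\hat x(t))$, and $F$ by $F(\hat x+\cdot)$. We may thus assume that $\hat x=0$, that $\hat f(t,0)=0$, and that $f(t,\cdot,v)$ is $k(t,v)$-Lipschitz on $\mathbb R^n$.

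**Lemma 4.** *There is a map $\Phi(t,y)$, measurable in $t$ and $k(t)$-Lipschitz in $y$, with $\Phi(t,0)=0$, such that $s^{-1}\hat f(\cdot,sy)\to\Phi(\cdot,y)$ weakly in $L^1$ along $\mathcal U$ for every $y\in\mathbb Q^n$. Moreover,*
$$\omega_s(y):=\sup_t\Big|\int_0^t\Big[\frac{\hat f(\tau,sy(\tau))}s-\Phi(\tau,y(\tau))\Big]d\tau\Big|$$
*tends to $0$ along $\mathcal U$, uniformly for $y$ in compact subsets of $X$.*

*Proof.* The sets $\{w\in L^1:|w|\le ck\text{ a.e.}\}$ are weakly compact. So the weak limits exist, and outside one null set they satisfy $|\Phi(t,y)-\Phi(t,y')|\le k(t)|y-y'|$ for all rational $y,y'$. Extend $\Phi$ by continuity in $y$, and set it equal to $0$ on the null set.

Let $y$ be a step function with rational values. The integrals defining $\omega_s(y)$ tend to $0$ for each $t$ and are equicontinuous in $t$, so $\omega_s(y)\to0$. Each $\omega_s$ is $2\|k\|_1$-Lipschitz for the supremum norm, which gives the last assertion. ∎

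Lemmas 5 to 8 concern two functions, $Q(\lambda,y)$ on $\mathbb S\times X$ and $q(t,p,y)$ on $[0,1]\times\mathbb R^n\times\mathbb R^n$. We assume the following for a constant $L$, an integrable $\kappa\ge0$ and almost every $t$.

- (M1) $Q$ and $q$ are sublinear in $y$, and
$$\lambda\cdot D_{\mathcal U}F(0)(y)\le Q(\lambda,y)\le L\|y\|,\qquad p\cdot\Phi(t,y)\le q(t,p,y)\le\kappa(t)|p||y|.$$
- (M2) $Q(\cdot,y)$ and $q(t,\cdot,y)$ are upper semicontinuous, and $q(\cdot,\cdot,y)$ is Lebesgue–Borel measurable.

Call a measurable selection $u$ of $U$ *tame* if $k(t,u(t))+|f(t,0,u(t))|$ is integrable. Fix tame controls $u_1,\dots,u_r$, and put $d_j(t)=f(t,0,u_j(t))$. Let $\Theta=B(0,1)\times[0,1]^r$. For $\theta=(\xi,\alpha)\in\Theta$, let $y_\theta$ be the solution of
$$\dot y=\Phi(t,y)+\sum_j\alpha_jd_j(t),\qquad y(0)=\xi.\tag{4}$$
By Gronwall's lemma, $\theta\mapsto y_\theta$ is continuous into $X$.

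**Lemma 5.** *For each $\varepsilon>0$ there is a continuous map $\lambda:\Theta\to\mathbb S$ such that $\mathrm{dist}(\lambda(\theta),\Lambda)\le\varepsilon$ and $Q(\lambda(\theta),y_\theta)\ge-\varepsilon$ for all $\theta$.*

*Proof.* Choose an integrable $\gamma$ with $|d_j(t)|\le\gamma(t)$ and $k(t)+k(t,u_j(t))\le\gamma(t)$ for all $j$. For $0<s<1/r$ and an integer $N$, define the disjoint sets
$$T_j=\bigcup_{i=0}^{N-1}\Big[\frac1N\Big(i+\frac{j-1}r\Big),\ \frac1N\Big(i+\frac{j-1}r+s\alpha_j\Big)\Big),$$
and put $\chi_j=s^{-1}1_{T_j}$. The function $\chi_j-\alpha_j$ is bounded by $1/s$ and has mean zero on each interval $[i/N,(i+1)/N]$. Approximating $\gamma$ and $d_j$ in $L^1$ by step functions, we can therefore fix $N=N(s)$ so that
$$\Big|\int_0^t(\chi_j-\alpha_j)w\Big|\le s\quad\text{for all }t,\alpha,j\text{ and }w\in\{\gamma,d_j\}.\tag{5}$$

Use the control $u_j$ on $T_j$ and $\hat u$ elsewhere, and let $x_{s,\theta}$ be the trajectory starting from $s\xi$. A small change in $\alpha$ changes the control on a set of small measure. So $\theta\mapsto x_{s,\theta}$ is continuous, by Gronwall's lemma. The arc $y=x_{s,\theta}/s$ satisfies
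$$\dot y=\frac{\hat f(t,sy)}s+\sum_j\chi_jd_j+e(t),\qquad|e|\le s\gamma|y|\sum_j\chi_j\le\gamma|y|.$$
Thus $|\dot y|\le2\gamma|y|+\gamma\sum_j\chi_j$, and (5) gives $\int_0^1\gamma\sum_j\chi_j\le r(\|\gamma\|_1+1)$. It follows that $y$ is bounded in $W^{1,1}$, independently of $s$ and $\theta$, and that $\|e\|_1=O(s)$. Subtracting (4) and using (5), we get
$$|y(t)-y_\theta(t)|\le\int_0^tk\,|y-y_\theta|+\omega_s(y_\theta)+O(s).$$
By Lemma 4 and Gronwall's lemma, $x_{s,\theta}/s\to y_\theta$ in $X$ along $\mathcal U$, uniformly in $\theta$. Since $F$ is Lipschitz, Proposition 1 gives
$$\frac{F(x_{s,\theta})-F(0)}s\to D_{\mathcal U}F(0)(y_\theta)$$
along $\mathcal U$, uniformly in $\theta$. The arcs $x_{s,\theta}$ are admissible and are $O(s)$ in $W^{1,1}$. By Lemma 1 and (M1), the map $\lambda(\theta)=\lambda_s(x_{s,\theta})$ has the required properties for a suitable $s$. ∎

We turn to the dual variables. Put $\beta(t)=L\exp\int_t^1\kappa$ and
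$$\mathcal A=\{(\mu,a)\in X^*\times L^1:\ \|\mu\|\le L,\ |a|\le\kappa\beta\text{ a.e.}\}.$$
With the product of the weak\* and weak topologies, $\mathcal A$ is convex, compact and metrizable. To each $(\mu,a)\in\mathcal A$ we attach
$$p(t)=\mu((t,1])+\int_t^1a,\qquad p_*=\mu([0,1])+\int_0^1a.$$
Then $|p(t)|\le L+\int_t^1\kappa\beta=\beta(t)$. For absolutely continuous $y$, Fubini's theorem gives
$$\langle\mu,y\rangle+\int_0^1a\cdot y=p_*\cdot y(0)+\int_0^1p\cdot\dot y.\tag{6}$$
In particular, $p_*$ and $\int_0^1p\cdot w$, for $w\in L^1$, are continuous functions on $\mathcal A$.

**Lemma 6.** *If $(\mu_i,a_i)\to(\mu,a)$ in $\mathcal A$, then a subsequence of $(p_i)$ converges to $p$ a.e. If in addition $a_i'\to a'$ weakly in $L^1$ and $a_i'(t)\in\partial q(t,p_i(t),\cdot)$ a.e., then $a'(t)\in\partial q(t,p(t),\cdot)$ a.e.*

*Proof.* The $p_i$ are uniformly bounded and of uniformly bounded variation. By Helly's theorem a subsequence converges pointwise, and by (6) its limit equals $p$ a.e. Along this subsequence, Fatou's lemma and (M2) give
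$$\int_Aa'\cdot y\le\limsup_i\int_Aq(t,p_i(t),y)\,dt\le\int_Aq(t,p(t),y)\,dt$$
for every measurable set $A$ and every $y\in\mathbb Q^n$. This proves the inclusion. ∎

For $\theta=(\xi,\alpha)\in\Theta$, set $J_{\mu,a}(\theta)=p_*\cdot\xi+\sum_j\alpha_j\int_0^1p\cdot d_j$.

**Lemma 7.** *For each $\varepsilon>0$ there are $\lambda\in\mathbb S$, within $\varepsilon$ of $\Lambda$, and $(\mu,a)\in\mathcal A$ such that $J_{\mu,a}\ge-\varepsilon$ on $\Theta$ and*
$$\mu\in\partial Q(\lambda,\cdot),\qquad a(t)\in\partial q(t,p(t),\cdot)\ \text{ a.e.}\tag{7}$$

*Proof.* Let $\lambda(\cdot)$ be given by Lemma 5. For $(\theta,\mu,a)\in\Theta\times\mathcal A$, let $\Gamma(\theta,\mu,a)$ be the set of all $(\theta',\mu',a')\in\Theta\times X^*\times L^1$ such that:

1. $\theta'$ minimizes $J_{\mu,a}$ on $\Theta$;
2. $\mu'\in\partial Q(\lambda(\theta),\cdot)$ and $\langle\mu',y_\theta\rangle\ge-\varepsilon$;
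3. $a'(t)\in\partial q(t,p(t),\cdot)$ and $a'(t)\cdot y_\theta(t)\ge p(t)\cdot\Phi(t,y_\theta(t))$ a.e.

This set is convex. It lies in $\Theta\times\mathcal A$, since $\|\mu'\|\le L$ and $|a'|\le\kappa|p|\le\kappa\beta$.

It is also nonempty. A point $\theta'$ exists by compactness, and a measure $\mu'$ exists by Lemma 5 and the Hahn–Banach theorem. By (M1), condition 3 has a solution at almost every $t$. It defines a Lebesgue–Borel measurable set, because the inclusion can be tested on rational directions. So it has a measurable solution $a'$.

To see that the graph of $\Gamma$ is closed, take a convergent sequence in it. Then $J_{\mu_i,a_i}\to J_{\mu,a}$ uniformly on $\Theta$, so condition 1 passes to the limit. Condition 2 does so by (M2), since $\lambda(\theta_i)\to\lambda(\theta)$ and $y_{\theta_i}\to y_\theta$ in norm. The inclusion in condition 3 does so by Lemma 6. For the inequality in condition 3, integrate it over an arbitrary measurable set. The left side converges by weak convergence. The right side converges along the subsequence of Lemma 6, by dominated convergence.

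Hence $\Gamma$ has a fixed point $(\theta,\mu,a)$. It satisfies (7) with $\lambda=\lambda(\theta)$. By (6) and (4),
$$-\varepsilon\le\langle\mu,y_\theta\rangle=J_{\mu,a}(\theta)+\int_0^1\big[p\cdot\Phi(t,y_\theta)-a\cdot y_\theta\big]\le J_{\mu,a}(\theta)=\min_\Theta J_{\mu,a}.\qquad∎$$

**Lemma 8.** *Under (M1) and (M2), there are $\lambda\in\Lambda$ and $(\mu,a)\in\mathcal A$ which satisfy (7), (1) and $p_*=0$.*

*Proof.* By Lemma 6 and (M2), condition (7) defines a closed subset of $\mathbb S\times\mathcal A$. Letting $\varepsilon\to0$ in Lemma 7, we find an element of $\Lambda\times\mathcal A$ which satisfies (7) and $J_{\mu,a}\ge0$ on $\Theta$. The latter means that $p_*=0$ and
$$\int_0^1p(t)\cdot f(t,0,u(t))\,dt\ge0\tag{8}$$
for $u=u_1,\dots,u_r$. These conditions are closed, and the finite family of tame controls was arbitrary. By compactness, one element satisfies (7), $p_*=0$, and (8) for all tame controls.

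Suppose that (1) fails for this element. Then, for some integer $M$, the set
$$\{(t,v):v\in U(t),\ p(t)\cdot f(t,0,v)<0,\ k(t,v)+|f(t,0,v)|\le M\}$$
has a projection of positive measure. A measurable selection over this projection, completed by $\hat u$, is a tame control which violates (8). ∎

*Proof of Theorem 2.* (b)⇒(a). Take the ultrafilter given by (b). After the normalization above, put
$$Q(\lambda,y)=\sum_i\delta_0[\lambda_iG_i](y(0),y(1)),\qquad q(t,p,y)=\sum_i\delta[p_i\hat f_i(t,\cdot)](y).$$
By (D1), these functions are continuous in $\lambda$ and $p$ and satisfy the upper bounds in (M1). The function $q$ is measurable in $t$, so (M2) holds.

Applied to constant families, (b) gives the lower bound for $Q$. Applied to the families $\pm1_A(t)\hat f_i(t,\cdot)$, it gives
$$\int_A\pm\Phi_i(t,y)\,dt\le\int_A\delta[\pm\hat f_i(t,\cdot)](y)\,dt$$
for all measurable $A$ and rational $y$. This yields the lower bound for $q$.

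Apply Lemma 8. Since $\mu\le Q(\lambda,\cdot)$, the measure $\mu$ vanishes on the functions with $y(0)=y(1)=0$, so it is carried by $\{0,1\}$. Redefine $p(1)$ by continuity. Then $-\dot p=a$ and $p(1)=\mu(\{1\})$, while $p_*=0$ gives $-p(0)=\mu(\{0\})$. Thus (7) becomes (i) and (ii).

If $\delta$ is subadditive, use $\delta_0[\lambda\cdot G]$ and $\delta[p\cdot\hat f(t,\cdot)]$ instead. They are finite and convex in $\lambda$ and $p$, hence continuous. The lower bound for $q$ comes from the families $1_A(t)\,p\cdot\hat f(t,\cdot)$ with $p$ rational.

(a)⇒(b). Suppose that (b) fails. Apply Lemma 3 to all the triples $\big(\int_0^1g_t\,dt,\ y,\ \int_0^1\delta g_t(y)\,dt\big)$. It yields families $g^1_t,\dots,g^r_t$ and linear forms $\ell_i$. Consider the uncontrolled system
$$\dot x=0,\qquad\dot z_i=g^i_t(x_i)\quad(1\le i\le r),$$
with $K=(-\infty,0]^m$. Let $G_i=z_i(1)-z_i(0)+\ell_i(x(0))$ for $1\le i\le r$, and $G_i=\ell_i(x(0))$ for the other indices. By Lemma 3(i), the zero arc is a local solution.

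Suppose that $\lambda$ and $p=(P,\zeta)$ are as in (a). By (i) and (D2),
$$-\dot P\cdot x-\dot\zeta\cdot z\le\sum_{i=1}^r\delta[\zeta_ig^i_t](x_i)\quad\text{for all }(x,z).$$
So $\zeta$ is constant. Since $G$ is linear, (ii) gives $\zeta_i=\lambda_i\ge0$, $P(1)=0$ and $-P(0)\cdot w=\sum_i\lambda_i\ell_i(w)$. Integrating the displayed inequality at $x=w$, we get $P(0)\cdot w\le\sum_i\lambda_ib_i$. Hence $\sum_i\lambda_i(b_i+\ell_i(w))\ge0$, contrary to Lemma 3(ii).

*The counterexample.* Let $(V_j)_{j\ge1}$ list, each infinitely often, the finite unions of open intervals with rational endpoints and total length at most $1/4$. Every finite subset of $[0,1]$ lies in infinitely many $V_j$. So the cofinite sets and the sets $\{j:t\in V_j\}$, for $t\in[0,1]$, generate a proper filter $\mathcal F$. Let $\delta$ be given by (2), with $s_j=1/(j!\sqrt j)$. In view of Example 3/, it remains to show that $\delta$ is measurable and violates (b).

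For each $r$, consider the set of $(A,t_1,\dots,t_r)\in2^{\mathbb N}\times[0,1]^r$ such that $A$ contains every $j\ge r$ with $t_1,\dots,t_r\in V_j$. This set is compact, because the $V_j$ are open. The filter $\mathcal F$ is the union of the projections of these sets, so it is Borel. Consequently, for measurable functions $\varphi_j$, the function
$$\limsup_{j\to\mathcal F}\varphi_j(t)=\inf\big\{c\in\mathbb Q:\{j:\varphi_j(t)\le c\}\in\mathcal F\big\}$$
is measurable. The supremum in (2) can be restricted to rational $w$ and $c$, so $\delta$ is measurable.

Put $I_j=(1/(j+1)!,\,1/j!]$. Let $g_t(x)=0$ for $x\le0$. For $x>0$, let $g_t(x)$ be the Lebesgue measure of
$$(0,x)\setminus\bigcup_{j:\,t\in V_j}I_j .$$
These functions are $1$-Lipschitz and form an integrable family. By Fubini's theorem, $\int_0^1g_t(s)\,dt\ge\frac34s$ for every $s>0$.

On the other hand, if $t\in V_j$ and $x\le\sqrt j$, then $0\le g_t(s_jx)/s_j\le\sqrt j/(j+1)$. Since $\{j:t\in V_j\}\in\mathcal F$, we get $\delta g_t=0$ for every $t$. So (b) fails at $y=1$ for every ultrafilter of scales. ∎

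**Remark.** In the counterexample, $x=0$ minimizes $\int_0^1(2g_t(x)-x)\,dt$ over the constants $x$, although the $\delta$-subdifferential of every integrand is $\{-1\}$. Such a failure requires oscillation between scales. If $\hat f(t,\cdot)$ is directionally differentiable at $\hat x(t)$ for a.e. $t$, then $\Phi$ is its directional derivative. For these problems, the proof above works for every measurable $\delta$ satisfying John's rule.

## 5. Optimization with the modified Dini derivative

Lemma 8 cannot be applied directly to $q=D_M^+(p\cdot\hat f)$. As a supremum of continuous functions of $p$, this function is lower semicontinuous, whereas (M2) asks for upper semicontinuity. We shall insert an upper semicontinuous sublinear function between $D^+$ and $D_M^+$.

**Lemma 9.** *Let $Y$ be a separable normed space and $k$ a finite measurable function. Let $\phi:[0,1]\times\mathbb R^N\times Y\to\mathbb R$ be measurable in $t$ and positively homogeneous in $y$, with*
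$$|\phi(t,p,y)-\phi(t,p,y')|\le k(t)|p|\,\|y-y'\|,\qquad|\phi(t,p,y)-\phi(t,p',y)|\le k(t)|p-p'|\,\|y\|.$$
*Then there is a function $q(t,p,y)$, sublinear in $y$, upper semicontinuous in $p$ and Lebesgue–Borel measurable in $(t,p)$, such that, omitting $(t,p)$,*
$$\phi(z)\le q(z)\le\sup_y\{\phi(y+z)-q(y)\}\le\sup_y\{\phi(y+z)-\phi(y)\}.\tag{9}$$

*Proof.* Put $L=k(t)|p|$ and $\varepsilon_j=1/(j+1)$. Let $(z_j)$ list, each infinitely often, the points of a countable dense subset of the unit sphere of $Y$. Call a function *regular* if it is measurable in $t$ and is continuous in $p$ uniformly for $y$ in bounded sets.

We construct a decreasing sequence of regular sublinear functions $q_j$, and constants $\eta_j>0$, such that
$$\phi+\eta_j\|\cdot\|\le q_j\le(L+1)\|\cdot\|.$$
Start with $q_1=(L+1)\|\cdot\|$ and $\eta_1=1$. Given $q_j$, define
$$c_j=\sup_y\{\phi(y+z_j)-q_j(y)\},\qquad\tilde q_j(y)=\inf_{\sigma\ge0}\{q_j(y-\sigma z_j)+\sigma(c_j+\varepsilon_j)\}.$$

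The expression in the supremum is at most $L-\eta_j\|y\|$, and it is at least $-L$ at $y=0$. So the supremum can be restricted to $\|y\|\le2L/\eta_j$.

By the definition of $c_j$ and homogeneity, the expression in the infimum is at least $\phi(y)+\sigma\varepsilon_j$. At $\sigma=0$ it is at most $(L+1)\|y\|$. So the infimum can be restricted to $\sigma\le(2L+1)\|y\|/\varepsilon_j$.

These two bounds are locally uniform in $p$. Hence $c_j$ is continuous in $p$, and $\tilde q_j$ is continuous in $p$ uniformly on bounded sets. Both are measurable in $t$, because the supremum and the infimum can be taken over countable dense sets.

The function $\tilde q_j$ is sublinear and satisfies $\phi\le\tilde q_j\le q_j$ and $\tilde q_j(z_j)\le c_j+\varepsilon_j$. The induction therefore continues with
$$q_{j+1}=(1-\varepsilon_j)\tilde q_j+\varepsilon_jq_j,\qquad\eta_{j+1}=\varepsilon_j\eta_j.$$

The decreasing limit $q$ of the $q_j$ is sublinear, upper semicontinuous in $p$ and jointly measurable, and $q\ge\phi$. This gives the first and last inequalities in (9). Let $T(z)=\sup_y\{\phi(y+z)-q(y)\}$. Since $q\le q_j$, we have $c_j\le T(z_j)$, and therefore
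$$q(z_j)\le q_{j+1}(z_j)\le(1-\varepsilon_j)(T(z_j)+\varepsilon_j)+\varepsilon_j(L+1).$$
Each point of the dense set occurs infinitely often, so $q\le T$ on that set. Both functions are Lipschitz and positively homogeneous, so $q\le T$ everywhere. ∎

**Remark.** If $q'$ is sublinear and $\phi\le q'\le q$, then $T\le q'$, so $q'=q$. Thus $q$ is a minimal sublinear majorant of $\phi$. The existence of such majorants for a single function is known [7, 11]. Lemma 9 chooses them upper semicontinuously in a parameter.

*Proof of Theorem 3.* Normalize as in Section 4 and take any ultrafilter of scales. Put $\phi(t,p,y)=D^+[p\cdot\hat f(t,\cdot)](0)(y)$. For rational $p,y$ and measurable $A$, Fatou's lemma gives
$$\int_Ap\cdot\Phi(t,y)\,dt\le\limsup_{s\to0^+}\int_A\frac{p\cdot\hat f(t,sy)}s\,dt\le\int_A\phi(t,p,y)\,dt.$$
By continuity, $p\cdot\Phi(t,y)\le\phi(t,p,y)$ for a.e. $t$ and all $p,y$. Lemma 9 provides $q$ with
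$$p\cdot\Phi(t,y)\le q(t,p,y)\le D_M^+[p\cdot\hat f(t,\cdot)](0)(y)\le k(t)|p||y|.$$
Apply Lemma 9 again, on the separable space $X$, to $D^+(\lambda\cdot F)(0)$. By Proposition 1, we obtain $Q$ with
$$\lambda\cdot D_{\mathcal U}F(0)\le Q(\lambda,\cdot)\le D_M^+(\lambda\cdot F)(0).$$
Conditions (M1) and (M2) hold, and Lemma 8 gives the theorem. ∎

The same lemmas improve the multiplier rule of [1, Theorem 3]. Nonsmooth equalities are now allowed, and the kernel need not be complemented.

**Corollary 2.** *Let $E,W$ be Banach spaces, and let $\hat x$ be a local solution of $(\mathcal P)$ with $C=E$ and the additional constraint $h(x)=0$. Suppose that $h:E\to W$ is strictly differentiable at $\hat x$ and that $A=h'(\hat x)$ has closed range. Then there are $\lambda\in\Lambda\cup\{0\}$ and $w^*\in W^*$, not both zero, such that*
$$\sum_iD_M^+(\lambda_iF_i)(\hat x)(y)+\langle w^*,Ay\rangle\ge0\quad\text{for all }y\in E.$$
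*If $E$ is separable, the sum can be replaced by $D_M^+(\lambda\cdot F)(\hat x)(y)$.*

*Proof.* If $A$ is not onto, take $\lambda=0$ and a nonzero $w^*$ vanishing on its range.

If $A$ is onto, the Bartle–Graves theorem [2, Chapter 1] gives a continuous right inverse $R$ with $\|Rw\|\le c\|w\|$. Near $\hat x$, the map $h-A$ is $1/(2c)$-Lipschitz. So the iterates $x_0=x$, $x_{i+1}=x_i-R(h(x_i))$ satisfy $\|h(x_{i+1})\|\le\frac12\|h(x_i)\|$. For $x$ near $\hat x$, they converge uniformly to a continuous map $\varphi$ with $h(\varphi(x))=0$ and $\|\varphi(x)-x\|\le2c\|h(x)\|$.

On $\operatorname{Ker}A$ we have $F(\varphi(\hat x+y))=F(\hat x+y)+o(\|y\|)$, and $y=0$ is a local solution of $(\mathcal P)$ for this composed map. Let $Q(\lambda,y)$ be the sum in the statement. In the separable case, take instead the function given by Lemma 9 for $D^+(\lambda\cdot F)(\hat x)$. By Lemma 2, there is $\lambda\in\Lambda$ with $Q(\lambda,\cdot)\ge0$ on $\operatorname{Ker}A$.

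By the Hahn–Banach theorem, the zero form on $\operatorname{Ker}A$ extends to a linear form on $E$ below $Q(\lambda,\cdot)$. This form is continuous, and since $A$ is onto it equals $-w^*\circ A$ for some $w^*\in W^*$. ∎

**Example.** Let $g(x)=x-\frac12|x|\sin^2\ln|x|$, with $g(0)=0$. Consider the problem
$$\min\ -\int_0^1\Big(\frac12+t\Big)x(t)\,dt,\qquad\dot x=u\in[-1,1],\qquad\int_0^1g(x(t))\,dt=0,$$
where the two integrals are treated as additional states. At the process $x=u=0$, condition (1) forces the adjoint variable of $x$ to vanish. The adjoint inclusion then says that $\lambda_0(\frac12+t)$ belongs to the subdifferential of $\lambda_1g$ at $0$ for a.e. $t$.

The cluster values of $g(x)/x$ at $0$ fill the interval $[\frac12,\frac32]$. This interval is contained in the Clarke and Michel–Penot subdifferentials of $g$, and in every compact set $S$ such that $g(x)\in Sx+o(|x|)$. With any of these sets, the inclusion holds for $\lambda_0=\lambda_1>0$.

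For $D_M^+$, the subdifferential of $\lambda_1g$ is $\{\lambda_1\}$ if $\lambda_1\ge0$, and $\lambda_1[\frac12,\frac32]$ if $\lambda_1<0$. The inclusion then forces $\lambda=0$. So Theorem 3 shows that this process is not optimal.
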